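# The price of convex state forecast sets in networks of uncertain systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized robust control with local information exchange, each system sends its neighbors a set that bounds its future states. To keep the design convex, this set is commonly drawn from a predefined family for which the sender's containment constraint and the receiver's robust linear constraints are both convex. This paper asks how large such a family must be. We consider a link whose coupling signal ranges over an arbitrarily rotated cube in $\mathbb R^n$, with the family fixed before the rotation is known. For every fixed $\alpha>1$, the least number of parameters that guarantees $\alpha$ times the centralized cost is $\exp(\Theta(n^{2/3}\log^{1/3}n))$. The upper bound is a probabilistic construction, and it improves on scaled templates, which need $\exp(\Omega(n))$ parameters. With polynomially many parameters, the worst-case loss is at least of order $\sqrt n$, which a single Euclidean ball already achieves. Two examples show that the lower bounds persist for one known plant with varying initial state, and that the losses can multiply along a path of systems.

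## 1. Introduction

Large networks of constrained dynamical systems are often controlled by letting each system treat the states of its neighbors as bounded disturbances [1, 2]. Communication then stays local and the individual models stay private. The resulting performance depends on how tightly the exchanged bounds describe the actual trajectories.

Darivianakis, Georghiou and Lygeros [3] make these bounds, called state forecast sets, decision variables of a network-wide problem. On directed acyclic bipartite networks, unrestricted forecast sets lose nothing against partially nested information exchange [4]. To obtain a convex problem, however, the sets in [3] are restricted to blockwise scalings and translations of a predefined template. Rotations are excluded because they destroy convexity, and the experiments in [3] show that a badly oriented template can be costly.

Several richer parameterizations have since been proposed. They include zonotopes with individually scaled generators [5] and configuration-constrained polytopes [6], as well as ellipsoids of adjustable orientation handled through convex inner approximations [7]. These works analyze particular families. We are not aware of a published bound on how the size of the best convex family grows with the dimension. The closest quantitative results concern the approximation of a norm by the root of a homogeneous polynomial [8, 9]. In that setting, Li [10] showed that a constant-factor approximation of the $\ell_1$ norm, the support function of the cube, requires degree $\Theta(n)$. The forms of that degree span a space of dimension $\exp(\Theta(n))$.

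In this paper, we consider all families that retain the convexity properties used in [3]. Let $m(n,\alpha)$ be the least number of parameters of such a family that approximates every rotated cube in $\mathbb R^n$ within a factor $\alpha$. For fixed $\varepsilon>0$ and $1+\varepsilon\le\alpha\le n^{1/5}$, we prove that
$$\log m(n,\alpha)=\Theta\big((n/\alpha^2)^{2/3}\log^{1/3}n\big).$$
We also show that no such family of polynomial size improves on the Euclidean ball by more than a constant factor in this task. The lower bounds use symmetrization and polynomial approximation, in the spirit of [9] and of Razborov's work in communication complexity [11]. The construction combines random projections [12], sampling of random features [13, 14] and Schneider's smoothing of support functions [15, Sec. 3.4].

Section 2 formulates the problem. The main results are in Sections 3 and 4, which give the lower bounds and the matching construction. Section 5 applies the lower bounds to two networks, and Section 6 concludes. All proofs are collected in the Appendix.

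**Notation:** We write $Q=[-1,1]^n$, $B_1$ for the unit $\ell_1$ ball, $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere and $O(n)$ for the orthogonal group. The support function of a set $\mathcal X$ is $h_{\mathcal X}(x)=\max_{\zeta\in\mathcal X}\langle x,\zeta\rangle$. The letters $c,C$ denote positive constants that may change between occurrences and are absolute unless a subscript shows a dependence. Throughout, $n$ is sufficiently large in terms of the fixed quantities $\gamma$ and $\varepsilon$.

## 2. Problem formulation

### 2.1. Network model and local information exchange

As in [3], agent $i$ has linear dynamics
$$x_{i,t+1}=A_{i,t}x_{i,t}+B_{i,t}x_{\mathcal N_i,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t},$$
where $\mathcal N_i$ is its set of neighbors and the disturbance $\xi_i$ ranges over a polytope. Its constraints are linear and may involve its disturbances and its neighbors' states. Its cost is a sum of norms, and the objective is the sum of the agents' worst-case costs.

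Under local information exchange, each agent chooses a causal policy and a forecast set. It guarantees that its trajectory stays in this set. It must meet this guarantee and its own constraints for all trajectories $\zeta$ in the sets it receives, and its worst-case cost is taken over these trajectories as well.

### 2.2. Designing forecast sets from a convex family

A *family with $m$ parameters* assigns a nonempty compact convex set $\mathcal X(\theta)\subset\mathbb R^n$ to each $\theta$ in a convex subset of $\mathbb R^m$. We call the family *convex* if both the guarantee of the sender and the assumption of the receiver lead to convex constraints:

- **(G)** The set $\{(x,\theta):x\in\mathcal X(\theta)\}$ is convex.
- **(A)** For every $v\in\mathbb R^n$, the set $\{(\theta,b):\langle v,\zeta\rangle\le b\ \ \forall\zeta\in\mathcal X(\theta)\}$ is convex.

Only the shared variables $\theta$ are counted. Either agent may use any number of auxiliary variables and constraints to describe these sets.

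The families of [3, 5] have the form
$$\mathcal X(y,z)=z+y_1\mathcal S_1+\dots+y_N\mathcal S_N,\qquad y\ge0,\tag{1}$$
with fixed compact convex templates $\mathcal S_j$, and they are convex. So are the families of [6], whose facet offsets and vertices both depend linearly on the parameters. The following proposition records the familiar link between such families and Minkowski addition.

**Proposition 1.** *The support functions of a convex family with $m$ parameters span a space of dimension at most $m+1$. Conversely, the compact convex sets whose support functions lie in a given $m$-dimensional linear space form a convex family with $m$ parameters.*

### 2.3. Working example

Fix $U\in O(n)$ and consider two agents without inputs, starting from zero:
$$x_{1,t+1}=x_{1,t}+U\xi_t,\qquad x_{2,t+1}=x_{2,t}+U^\top x_{1,t},\qquad t=1,2,3.$$
Here $\xi_1\in Q$ and $\xi_2=\xi_3=0$. The only cost is $\sum_{t=1}^3\|x_{2,t}\|_\infty$, so the centralized cost is $1$.

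The trajectory of agent 1 is $(0,x,x,x)$ with $x\in UQ$. A forecast $\mathcal X$ for $x$ is therefore feasible with cost at most $\alpha$ exactly when
$$UQ\subseteq\mathcal X\subseteq\alpha\,UQ.\tag{2}$$
General forecasts of the whole trajectory do not help. The map $\zeta\mapsto\zeta_1+\zeta_2$ preserves (G) and (A), and it sends any feasible forecast of cost at most $\alpha$ to a set satisfying (2).

We call a family *$\alpha$-accurate* if for every $U\in O(n)$ it has a member satisfying (2). We denote by $m(n,\alpha)$ the least number of parameters of an $\alpha$-accurate convex family. The ball of radius $\sqrt n$ satisfies (2) with $\alpha=\sqrt n$ for all $U$. Since the example has no inputs, the entire loss is due to the family.

## 3. Limits on the design of convex families

We begin with families of the form (1). The following proposition shows that adding templates has little effect until their number is exponential.

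**Proposition 2.** *If a family of the form (1) with $N\le e^{cn}$ templates is $\alpha$-accurate, then $\alpha\ge c\sqrt n$.*

A general convex family can have far more extreme members than parameters, so a different argument is needed. The next theorem is our main lower bound.

**Theorem 1.** *Every $\alpha$-accurate convex family with $m\ge1$ parameters satisfies*
$$\log(nm)\ge c\,(n/\alpha^2)^{2/3}\log^{1/3}n.$$

The exponent arises as follows. Averaging the family over rotations produces a single norm. Near vectors spread over at least $s\approx\log(nm)/\log n$ coordinates, this norm is close to a polynomial of degree $k\approx\log(nm)$. Convexity and Bernstein's inequality then limit how sharply it can bend when a new coordinate becomes nonzero. Comparison with the $\ell_1$ norm gives $\alpha^2k\sqrt s\ge cn$.

For families of polynomial size, Theorem 1 gives a loss of order at least $\sqrt{n/\log n}$. The following theorem removes the logarithm, so the ball is optimal among these families up to a constant factor.

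**Theorem 2.** *For every fixed $\gamma>0$, an $\alpha$-accurate convex family with at most $n^\gamma$ parameters has $\alpha\ge c_\gamma\sqrt n$.*

One may try to avoid these bounds by allowing all affine images $Y\mathcal S+z$ of a template. Such families satisfy (A) but in general violate (G), so the containment constraint could be replaced by a convex inner approximation. With polynomially many parameters, this gains at most a factor of order $\log^2n$.

**Theorem 3.** *Let a family with $m\ge1$ parameters satisfy (A), and let $\mathcal G$ be a convex subset of $\{(x,\theta):x\in\mathcal X(\theta)\}$. Suppose that for every $U\in O(n)$ there is $\theta_U$ with $UQ\times\{\theta_U\}\subseteq\mathcal G$ and $\mathcal X(\theta_U)\subseteq\alpha UQ$. Then $\alpha\ge c\sqrt n/\log^2(nm)$.*

These results concern families fixed in advance and guarantees imposed on states. They do not apply if a new template is built for each instance, or if the sender commits to its disturbance response $\xi\mapsto U\xi$ and communicates that map.

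## 4. Solution method

We now construct a family that attains the bound of Theorem 1. By Proposition 2, it cannot be obtained by scaling a comparable number of templates.

The construction starts from a random projection to dimension $d$, which locates a point of $B_1$ to within Euclidean distance $R\approx\sqrt{\log n/d}$. On a ball of radius $R$, a space of dimension $e^{O(d)}$ resolves each coordinate to precision $R/d$, whatever the orthonormal basis. A constant-factor approximation of the $\ell_1$ norm needs precision $1/n$, which leads to $d\approx n^{2/3}\log^{1/3}n$. The main difficulty is to join the local approximations into a convex function. We do this by letting a random seminorm set the precision.

**Theorem 4.** *Fix $\varepsilon\in(0,1]$. For $1+\varepsilon\le\alpha\le\sqrt n/\log n$,*
$$\log m(n,\alpha)\le C_\varepsilon\,(n/\alpha^2)^{2/3}\,\log^{1/3}n\ \log^{2/3}(2+\alpha^5/n).$$

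The last factor is bounded when $\alpha\le n^{1/5}$. Theorems 1 and 4 thus yield the following corollary.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$. For $1+\varepsilon\le\alpha\le n^{1/5}$,*
$$c\,(n/\alpha^2)^{2/3}\log^{1/3}n\le\log m(n,\alpha)\le C_\varepsilon\,(n/\alpha^2)^{2/3}\log^{1/3}n.$$

Theorem 4 bounds the number of communicated parameters. It does not provide an efficient algorithm for optimizing over the family.

## 5. Examples

Both examples use the linear constraints
$$|q-v|\le L(1-\sigma),\qquad|q+v|\le L(1+\sigma),\tag{3}$$
where $\sigma\in[-1,1]$. They are solvable in $q$ exactly when $|v|\le L$. In that case $q=\sigma v$ is a solution, and it is the only one if $\sigma=\pm1$. Each sender has an $n$-dimensional output state, and the forecasts refer to this output.

### 5.1. Example 1: A known plant with varying initial state

In receding horizon control, a family may be designed with full knowledge of the plant and then reused for all initial states.

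Let $p=\lceil\log_2(2n^{3/2})\rceil$. Two agents hold the same sign matrices $\Sigma_1,\dots,\Sigma_p\in\{\pm1\}^{n\times n}$ as constant states. Put $W=\sum_l2^{-l}\Sigma_l$. Constraints (3) with $L=n$, one pair for each stored sign, force the inputs of agent 1 to produce the output $W\xi$ after it observes $\xi\in Q$. In the same way, agent 2 is forced to produce $W^\top\zeta$ from the received output $\zeta$, and it pays $\|W^\top\zeta\|_\infty$. This defines one plant with $O(n^2\log n)$ states and inputs.

**Proposition 3.** *If a convex family with $m$ parameters achieves at most $r$ times the centralized cost for every choice of the initial signs, then $m+1\ge m(n,9r)$.*

### 5.2. Example 2: A path of agents

Consider the path $1\to2\to\dots\to M$, matrices $U_1,\dots,U_{M-1}\in O(n)$, and $L=n^{M/2}$. Each agent first chooses a capacity $v_i\in[0,L]$, with $v_1=1$. Agent $i<M$ then observes $\xi_i\in Q$ and outputs $U_iq_i$, where each coordinate $q_{ij}$ obeys (3) with $(v,\sigma)=(v_i,\xi_{ij})$. Agent $i+1$ must satisfy $\|U_i^\top\zeta\|_\infty\le v_{i+1}$ for the received output $\zeta$. The only cost is $v_M$.

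**Proposition 4.** *For all choices of the $U_i$, the centralized cost is $1$, unrestricted forecasts attain it, and Euclidean balls attain $n^{(M-1)/2}$. If $\gamma$ is fixed and each link is assigned a convex family with at most $n^\gamma$ parameters, then there are matrices $U_i$ for which every feasible design costs at least $(c_\gamma\sqrt n)^{M-1}$.*

## 6. Conclusions

For rotated cubes and families fixed in advance, the scaled templates of [3] are optimal up to a constant factor among convex families of polynomial size. Larger convex families can do much better than templates, and constant accuracy takes $\exp(\Theta(n^{2/3}\log^{1/3}n))$ parameters. For $n^{1/5}<\alpha\le\sqrt n/\log n$, our bounds on $\log m(n,\alpha)$ differ by a factor $O(\log^{2/3}n)$. Closing this gap and finding an explicit optimal family remain open.

## Appendix A. Proofs of Propositions and Theorems

**Proof of Proposition 1.** For fixed $v$, the function $\theta\mapsto h_{\mathcal X(\theta)}(v)$ is concave by (G) and convex by (A), hence affine. The support functions at an affine basis of the parameter set therefore span all the others.

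Conversely, the sublinear functions in a linear space form a convex cone. Parameterize them linearly as $h_\theta$. Then (A) is immediate, and (G) holds because $x\in\mathcal X(\theta)$ means $\langle v,x\rangle\le h_\theta(v)$ for all $v$. ∎

**Proof of Proposition 2.** Replacing $\mathcal X$ by $(\mathcal X-\mathcal X)/2$ preserves (2). We may thus assume that $z=0$ and that the templates are symmetric and nonzero.

Let $w_j$ be the mean of $h_{\mathcal S_j}$ on $\mathbb S$. For a longest vector $v\in\mathcal S_j$ we have $h_{\mathcal S_j}\ge|\langle\cdot,v\rangle|$, so $|v|\le C\sqrt n\,w_j$. Hence $U\mapsto\frac1n\sum_ih_{\mathcal S_j}(Ue_i)$ has mean $w_j$ and is $Cw_j$-Lipschitz in the Frobenius norm. A $1$-Lipschitz function of a Haar matrix in $SO(n)$ falls $t$ below its mean with probability at most $e^{-cnt^2}$ [16, Ch. 5]. If $N\le e^{cn}$ with $c$ small, some $U$ therefore makes each of these averages at least $w_j/2$.

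For this $U$, (2) gives
$$\alpha\ge\frac1n\sum_ih_{\mathcal X}(Ue_i)\ge\frac12\sum_jy_jw_j\ge c\sqrt n.$$
The last step holds because $\sum_jy_jw_j$ is the spherical mean of $h_{\mathcal X}$, and $h_{\mathcal X}(x)\ge\|U^\top x\|_1$. ∎

### Preliminaries for the proofs of Theorems 1–3

Let $\mathcal U$ be a finite $1/(2\sqrt n)$-net of $O(n)$ in operator norm, and let $\Pi$ be a uniformly random signed permutation matrix. Suppose that a space $V$ of continuous positively homogeneous functions, of dimension at most $m+1$, contains functions $f_U$ with
$$\|U^\top x\|_1\le f_U(x)\le\alpha\|U^\top x\|_1,\qquad U\in\mathcal U.\tag{A.1}$$
By Proposition 1, an $\alpha$-accurate convex family provides such a space, with every $f_U$ convex.

**Lemma 1.** *Under (A.1), there is a continuous positively homogeneous function $f$, invariant under signed permutations, with $\|x\|_1\le f(x)\le3\alpha\|x\|_1$. It is a norm if all $f_U$ are convex. Moreover, there is a continuous positive definite kernel $K(\langle x,y\rangle)$ on $\mathbb S$ with $K(1)=1$ such that every finite signed measure $\mu$ on $\mathbb S$ satisfies*
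$$\Big|\int f\,d\mu\Big|^2\le9\alpha^2n(m+1)\ \mathbb E_\Pi\iint K(\langle x,\Pi y\rangle)\,d\mu(x)\,d\mu(y).\tag{A.2}$$

*Proof.* For $U\in O(n)$, let $U'$ be the first nearest point of $\mathcal U$ and put $g_U=2f_{U'}$. The numbers $\|U^\top x\|_1$ and $\|U'^\top x\|_1$ differ by at most $|x|/2\le\|U^\top x\|_1/2$. Hence $g_U$ satisfies the inequalities in (A.1) with $3\alpha$ in place of $\alpha$. For Haar-distributed $U$ independent of $\Pi$, the function $f(x)=\mathbb E\,g_U(U\Pi x)$ has the first properties.

Let $\Phi$ be the vector formed by an orthonormal basis of $V$ for the uniform probability measure on $\mathbb S$. Then $g_U=\langle a_U,\Phi\rangle$ with $|a_U|\le3\alpha\sqrt n$. Define
$$K(\langle x,y\rangle)=\frac{\mathbb E_U\langle\Phi(Ux),\Phi(Uy)\rangle}{\dim V}.$$
The Cauchy–Schwarz inequality, applied to $\int f\,d\mu=\mathbb E_U\langle a_U,\mathbb E_\Pi\int\Phi(U\Pi x)\,d\mu(x)\rangle$, gives (A.2). ∎

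**Lemma 2.** *For $|t_0|\le1/4$ and an integer $k\ge1$, there is a polynomial $K_{t_0}$ of degree less than $k$ with*
$$|K(t)-K_{t_0}(t)|\le3\,(8|t-t_0|)^k+2e^{-(n-1)/18},\qquad t\in[-1,1].$$

*Proof.* By Schoenberg's theorem [17], $K$ is a countable convex combination of the Gegenbauer polynomials $P_j$ of $\mathbb S$, normalized by $P_j(1)=1$. Laplace's formula states that
$$P_j(t)=\mathbb E\big(t+iZ\sqrt{1-t^2}\big)^j,$$
where $Z$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Discarding the event $|Z|>1/3$ changes $K$ on $[-1,1]$ by at most its probability, which is at most $2e^{-(n-1)/18}$.

The remaining function is analytic and bounded by $1$ on the complex disk $|t|\le1/2$, since $1/2+\sqrt5/6<1$. Its $j$-th Taylor coefficient at $t_0$ thus has modulus at most $4^j$. Let $K_{t_0}$ be its Taylor polynomial of order $k-1$, and put $\delta=|t-t_0|$. If $\delta\le1/8$, the remainder is at most $2(4\delta)^k$. Otherwise, $|K(t)|\le1\le(8\delta)^k$ and $|K_{t_0}(t)|\le2(8\delta)^k$. ∎

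Call a unit vector $x$ *$s$-spread* if $\|x\|_\infty\le s^{-1/2}$.

**Lemma 3.** *If $1\le s\le n^{3/4}$ and $x,y$ are $s$-spread, then $\mathbb P(|\langle x,\Pi y\rangle|>1/32)\le3n^{-cs}$.*

*Proof.* Put $L=s\log n$ and call a coordinate large if its square exceeds $1/L$. Each vector has at most $L$ large coordinates. The probability that $\Pi$ matches at least $j=\lceil s/64\rceil$ pairs of large coordinates is at most $(eL^2/(jn))^j\le n^{-j/5}$. Fewer than $j$ such pairs contribute at most $1/64$ in absolute value.

Given the permutation, the other terms have independent signs, and their squares sum to at most $2/L$. By Hoeffding's inequality, their sum exceeds $1/64$ in absolute value with probability at most $2e^{-cL}$. ∎

**Lemma 4.** *Assume (A.1) with $\alpha\le3\sqrt n$ and $\log(nm)\le n^{0.7}$. For suitable absolute constants $C_1,C_2$, put*
$$k=\lceil C_1\log(nm)\rceil,\qquad s=\lceil C_2k/\log n\rceil.$$
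*Let $\Omega$ consist of the unit vectors within distance $1/100$ of an $s$-spread vector. Then some polynomial $p$ of degree less than $k$, invariant under signed permutations, satisfies $|f-p|\le n^{-3}$ on $\Omega$.*

*Proof.* For large $n$ we have $s\le k\le n^{3/4}$. Choose $C_2$ so that $n^{-cs}\le16^{-k}$ in Lemma 3. For $x,y\in\Omega$, we then have $|\langle x,\Pi y\rangle|\le1/32+2/100<1/16$, except with probability $3\cdot16^{-k}$. Lemma 2 with $t_0=0$ gives
$$\mathbb E_\Pi\big|(K-K_0)(\langle x,\Pi y\rangle)\big|\le13\cdot2^{-k}.$$

Let $\mu$ be a signed measure on $\Omega$ of total variation at most $1$ that annihilates all polynomials of degree less than $k$. The term $K_0$ contributes nothing to (A.2). Hence $|\int f\,d\mu|^2\le Cn^2m2^{-k}\le n^{-6}$ when $C_1$ is large. By the Hahn–Banach theorem, $f$ is within $n^{-3}$ of such a polynomial on $\Omega$. Averaging this polynomial over $\Pi$ makes it invariant. ∎

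**Proof of Theorem 1.** The claim is trivial if $\alpha>\sqrt n$ or $\log(nm)>n^{0.7}$. Otherwise, take the norm $f$ from Lemma 1 and $k,s,p$ from Lemma 4.

Let $u$ be $s$-spread with $u_i=0$. For $|t|\le t_1=1/200$, the vector $u(t)=\sqrt{1-t^2}\,u+te_i$ lies in $\Omega$. Put
$$g(t)=f(u(t))-\sqrt{1-t^2}\,f(u).$$
The triangle inequality gives $|g(t)|\le3\alpha|t|$.

Since $p$ is even in each variable, $p(u(t))$ is an even polynomial in $t$ of degree less than $k$. Let $T$ be the Taylor polynomial of $\sqrt{1-t^2}$ of order $k-1$. Then $q(t)=p(u(t))-T(t)p(u)$ is even, vanishes at $0$, and satisfies $|g-q|\le\eta=3n^{-3}$ on $[-t_1,t_1]$.

Let $H$ be the maximum modulus of the odd polynomial $r(t)=q(t)/t$ on this interval. Bernstein's inequality $|r'(t)|\le kH/\sqrt{t_1^2-t^2}$ gives $|r(t)|\le CkH|t|$ for $|t|\le t_1/2$. In particular, $|r(t)|\le H/2$ for $|t|\le\eta$. For $|t|\ge\eta$ we have $|r(t)|\le3\alpha+1$. Hence $H\le4\alpha$, and for an absolute constant $C_3\ge1$,
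$$g(t)\le C_3\alpha kt^2+\eta,\qquad|t|\le t_1/2.\tag{A.3}$$

Now put $\sigma=1/(4C_3\alpha k)$ and
$$x_j=s^{-1/2}(e_1+\dots+e_s)+\sigma(e_{s+1}+\dots+e_j),\qquad s\le j\le n.$$
We have $1\le|x_j|\le\sqrt n$, and $x_j/|x_j|$ is $s$-spread because $\sigma\le s^{-1/2}$. Apply (A.3) with $u=x_{j-1}/|x_{j-1}|$, $i=j$ and $t=\sigma/|x_j|$, and multiply by $|x_j|$. This yields
$$f(x_j)\le f(x_{j-1})+\sigma/4+\eta\sqrt n.$$
Summing over $j$,
$$n\sigma/2\le\|x_n\|_1\le f(x_n)\le3\alpha\sqrt s+n\sigma/4+1.$$
Therefore $n\le C\alpha^2k\sqrt s\le C\alpha^2\log^{3/2}(nm)/\sqrt{\log n}$, which is the claim. ∎

**Proof of Theorem 2.** Assume $\alpha\le\sqrt n$ and take the norm $f$ from Lemma 1. Put $S=4\lceil\gamma+2\rceil$ and $[S]=\{1,\dots,S\}$. Implied constants below depend only on $\gamma$.

For $J\subseteq[S]$ and a uniform unit vector $\omega\in\mathbb R^{n-S}$, define
$$x_J=\big(S^{-1/2}\mathbf 1_J,\ \sqrt{1-|J|/S}\ \omega\big),\qquad\mu=\sum_{J\subseteq[S]}(-1)^{|J|}\operatorname{law}(x_J).$$
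By the triangle inequality,
$$\int f\,d\mu=\delta_S\,\mathbb Ef(0,\omega)+O(\alpha),\qquad\delta_S=\sum_{j=0}^S(-1)^j\binom Sj\sqrt{1-j/S}.$$
Here $\mathbb Ef(0,\omega)\ge\mathbb E\|\omega\|_1\ge c\sqrt n$. Also $\delta_S\ne0$, by the mean value theorem for finite differences, since the $S$-th derivative of the square root never vanishes. It thus suffices to show that $\int f\,d\mu=O(1)$.

We bound the right side of (A.2). Fix $J'$ and let $y=\Pi x_{J'}$, formed with an independent copy of $\omega$. Let $I$ be the set of positions in $[S]$ to which $\Pi$ sends an index from $[S]$. The event $|I|>S/4$ has probability $O(n^{-S/4})$, and so contributes $O(n^{-S/4})$ to the double integral.

Outside this event, put $t_0=S^{-1/2}\sum_{i\in J\cap I}y_i$, so that $|t_0|\le1/4$. Apply Lemma 2 with $k=S/2$. For fixed $y$ and $J\cap I$, the quantity $\mathbb E_\omega K_{t_0}(\langle x_J,y\rangle)$ is a polynomial of degree less than $S/2$ in the indicator vector of $J\setminus I$. Indeed, the odd powers of $\sqrt{1-|J|/S}$ vanish by the symmetry of $\omega$. This indicator vector has at least $3S/4$ entries, so the alternating sum over it is zero.

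It remains to bound the remainder. Conditional on $\Pi$, the difference $\langle x_J,y\rangle-t_0$ is a sum of at most $S+1$ terms. Each is a one-dimensional marginal of a uniform unit vector in $\mathbb R^{n-S}$, multiplied by a factor of modulus at most $1$. Hence $\mathbb E|\langle x_J,y\rangle-t_0|^{S/2}=O(n^{-S/4})$. Altogether, (A.2) gives $|\int f\,d\mu|^2=O(n^{\gamma+2-S/4})=O(1)$. ∎

**Proof of Theorem 3.** Fix $v\in\mathbb S$. Let $\lambda,\lambda'$ be probability vectors on $\mathcal U$ with $\sum\lambda_U\theta_U=\sum\lambda'_U\theta_U=\theta$. Convexity of $\mathcal G$ and property (A) give
$$\sum_U\lambda_U\|U^\top v\|_1\le h_{\mathcal X(\theta)}(v)\le\alpha\sum_U\lambda'_U\|U^\top v\|_1.$$
By Farkas' lemma, there is an affine function $\ell_v$ with $\|U^\top v\|_1\le\ell_v(\theta_U)\le\alpha\|U^\top v\|_1$ for all $U\in\mathcal U$.

Take a finite continuous partition of unity $\{\chi_v\}$ on $\mathbb S$, with $\chi_v$ supported within distance $1/(2\sqrt n)$ of $v$. The homogeneous extensions of $f_U=2\sum_v\ell_v(\theta_U)\chi_v$ lie in a space of dimension at most $m+1$. They satisfy (A.1) with $3\alpha$ in place of $\alpha$, although they need not be convex.

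Let $k$ be as in Lemma 4 and put $S=4k^2$. We may assume $\alpha\le\sqrt n$ and $S^2\le n$, since otherwise the claim is trivial. Lemma 4 then applies, and we extrapolate its polynomial $p$ in the manner of [18].

Since $p$ is a polynomial in the power sums $\sum_ix_i^{2l}$, there is a univariate polynomial $q$ of degree less than $k$ with
$$p\big(j^{-1/2}(e_1+\dots+e_j)\big)=q(1/j).$$
Thus $|q(1/j)|\le10\alpha S$ for $S\le j\le S^2$, whereas $q(1/n)\ge\sqrt n-1$.

Let $H$ be the maximum of $|q|$ on $[0,1/S]$. Every point of this interval is within $S^{-2}$ of some $1/j$ with $S\le j\le S^2$. Markov's inequality $|q'|\le2k^2SH$ then gives $H\le10\alpha S+H/2$. Hence $\sqrt n-1\le80\alpha k^2$. ∎

### Preliminaries for the proof of Theorem 4

We say that $f:\mathbb R^n\to\mathbb C$ has *weight at most $A$* if
$$f(x)=\mathbb E\big[a\,e^{i\langle\omega,x\rangle}\big],\qquad\mathbb E|a|^2\le A^2,$$
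for a random pair $(a,\omega)$ whose frequency $\omega$ has an $O(n)$-invariant law. By conditioning, we may take $a=a(\omega)$. Such a function is bounded by $A$.

Weight bounds are preserved by translations and dilations. They multiply under products, by using independent pairs. They add under sums, by selecting one summand with probability proportional to its weight bound and dividing its coefficient by that probability. The functions $1$ and $e^{-|x|^2/2}$ have weight at most $1$.

The first lemma turns a bound on the weight into a convex family.

**Lemma 5.** *Let $h$ be a norm with $h\le2n$ on $\mathbb S$. Suppose that on $\mathbb S$ it is within $n^{-9}$ of a function $f$ of weight at most $A$, where $A\ge1$. Then there is a convex family with at most $(nA)^C$ parameters that contains, for each $U\in O(n)$, a set $\mathcal X$ with*
$$h(U^\top x)\le h_{\mathcal X}(x)\le h(U^\top x)+2|x|/n.$$

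*Proof.* Put $\eta=n^{-9}$ and $h_U(x)=h(U^\top x)$. Replacing $a$ by zero where $|a|>A^2/\eta$ changes $f$ by at most $\eta$. By invariance,
$$f(U^\top x)=\mathbb E\big[a(U^\top\omega)e^{i\langle\omega,x\rangle}\big].$$
Take $\eta/n$-nets of $O(n)$ and $\mathbb S$, each of size $\exp(O(n^2\log n))$. By Hoeffding's inequality, some sample of $CA^4\eta^{-4}n^2\log n$ frequencies $\omega_j$ approximates this expectation within $\eta$ at all pairs of net points.

Let $\pi(x)$ be the first nearest net point to $x\in\mathbb S$. Let $V$ be spanned by the functions $\cos\langle\omega_j,\pi(x)\rangle$ and $\sin\langle\omega_j,\pi(x)\rangle$, extended positively homogeneously. Since $h$ is $2n$-Lipschitz, for every $U$ some $v_U\in V$ satisfies $|v_U-h_U|\le C\eta$ on $\mathbb S$.

To restore convexity, put $\rho=n^{-3}$ and define the linear operator
$$Tv(x)=\mathbb E\,v(x+\rho|x|g),$$
where $g$ is a standard Gaussian vector. Equivalently, $Tv(x)=\mathbb E\,v((I+\rho\Gamma)x)$ for a standard Gaussian matrix $\Gamma$. Hence $Th_U$ is sublinear and $h_U\le Th_U\le h_U+2n^{-3/2}|x|$.

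Let $e=v_U-h_U$. The function $Te$ is the integral of $e$ against the density of $\mathcal N(x,\rho^2|x|^2I)$, so it is smooth away from $0$. For $|x|=1$, a second directional derivative of this density with respect to $x$, evaluated at the point $x+\rho g$, has modulus at most
$$C\big(n^2+|g|^4+(1+|g|^2)/\rho^2\big)$$
times the density. On $\mathbb S$ we therefore have $|Te|\le C\eta$ and $\|\nabla^2Te\|\le C\eta n^7\le1/n$.

By homogeneity, $\nabla^2Te(x)$ annihilates $x$. On $\mathbb S$, the Hessian of $|x|$ is the projection onto $x^\perp$. Thus $Te+|x|/n$ is sublinear. It follows that
$$Tv_U+|x|/n=Th_U+(Te+|x|/n)$$
is a support function with the required bounds. It lies in $TV+\operatorname{span}\{|\cdot|\}$, and Proposition 1 applies. ∎

The second lemma provides the local approximations.

**Lemma 6.** *Let $k\ge1$ be an integer. Let $\Phi$ be an entire function of at most $b$ of the $n$ coordinates, with $|\Phi(v)|\le e^{k|v|}$ for all complex $v$. On the real unit ball of $\mathbb R^n$, it is within $Ce^{-k}$ of a function of weight at most $(2+b/k)^{Ck}$. The law of the frequency depends only on $n$ and $k$, and the coefficient is linear in the Taylor coefficients of $\Phi$ of order at most $8k$.*

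*Proof.* By Cauchy's estimate, the homogeneous parts of $\Phi$ satisfy $|\Phi_j(v)|\le(ek/j)^j|v|^j\le e^k|v|^j$. Hence $p=\sum_{j\le8k}\Phi_j$ is within $e^{-k}$ of $\Phi$ on the unit ball. Write $p(v)=\sum_{\mathbf j}c_{\mathbf j}v^{\mathbf j}$ in multi-index notation.

For a standard Gaussian $g\in\mathbb R^n$, the Hermite polynomials $H_{\mathbf j}(g)$ are orthogonal, have second moments $\mathbf j!$, and satisfy
$$\mathbb E\big[H_{\mathbf j}(g)e^{i\sqrt k\langle g,v\rangle}\big]=(i\sqrt k)^{|\mathbf j|}v^{\mathbf j}e^{-k|v|^2/2}.$$
Let $Z$ be a standard complex Gaussian vector in $\mathbb C^b$. The squared weight of $p(v)e^{-k|v|^2/2}$ is then at most
$$\sum_{\mathbf j}|c_{\mathbf j}|^2\,\mathbf j!\,k^{-|\mathbf j|}=\sum_{j\le8k}k^{-j}\,\mathbb E|\Phi_j(Z)|^2\le e^{2k}\sum_{j\le8k}\Big(\frac{b+j}k\Big)^j\le(2+b/k)^{Ck}.$$

To cancel the Gaussian factor, put $\chi=1-e^{-|v|^2/2}$. This function has weight at most $2$ and lies in $[0,0.4]$ on the unit ball. In the expansion
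$$e^{k|v|^2/2}=\sum_{l\ge0}\binom{k+l-1}l\chi^l,$$
the $l$-th coefficient is at most $2^{k+l}$. The partial sum over $l\le15k$ thus has weight at most $e^{Ck}$ and error at most $4e^{-2k}$ on the unit ball. Since $|p|\le2e^k$ there, the product of this partial sum with $p(v)e^{-k|v|^2/2}$ is the required function. ∎

**Proof of Theorem 4.**

*Step 1: parameters.* Let $b=\lfloor\alpha^2/(1+\varepsilon)^2\rfloor$. Partition the coordinates into $\beta=\lceil n/b\rceil$ blocks $I$ of size at most $b$. Then $n/\alpha^2\le\beta\le16n/\alpha^2$ and
$$\sum_I|x_I|\le\|x\|_1\le\sqrt b\sum_I|x_I|.\tag{A.4}$$
Let $\tau$ be a random variable with density $\varphi(t)$ proportional to $(\sin(t/4)/t)^4$. For a large absolute constant $C_4\ge400$, put
$$\Lambda=2\beta\,\mathbb E|\tau|/\varepsilon,\qquad\ell=\log(2+\alpha^5/n),\qquad k=\big\lceil(\Lambda^2\log n/\ell)^{1/3}\big\rceil,$$
$$d=\lceil C_4k\ell\rceil,\qquad R=20\sqrt{\log n/d}.$$
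Since $\ell\le2\log n$, these choices give
$$\Lambda R\le k,\qquad k\ge c(n/\alpha^2)^{2/3}\ge c\log^{4/3}n,\qquad\log(2+b/k)\le C\ell.\tag{A.5}$$
It suffices to construct an $\alpha$-accurate convex family with $e^{O(d)}$ parameters.

*Step 2: a smoothed block norm.* For $\lambda\ge0$, define
$$F(x,\lambda)=\sum_I\mathbb E\big||x_I|+\lambda\tau\big|.$$
The function $(t,\lambda)\mapsto\mathbb E|t+\lambda\tau|$ is sublinear and even in each variable, so it is nondecreasing in $|t|$ and $|\lambda|$. Consequently, $x\mapsto F(x,N(x))$ is a norm for every seminorm $N$. Since $\varphi$ is even and bounded, we also have
$$0\le F(x,\lambda)-\sum_I|x_I|\le\beta\lambda\,\mathbb E|\tau|,\qquad0\le F(x,\lambda)-F(0,\lambda)\le C|x|^2/\lambda.\tag{A.6}$$

Differentiation gives $\partial_\lambda F(x,\lambda)=D(x/\lambda)$, where
$$D(x)=\sum_I\psi(|x_I|),\qquad\psi(t)=2\int_t^\infty s\varphi(s)\,ds.$$
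The function $\psi$ is even, bounded and integrable. Its Fourier transform is supported in $[-1,1]$, because that of $\varphi$ is. Hence $\psi$ extends to an even entire function with $|\psi(t)|\le Ce^{|\operatorname{Im}t|}$.

Every complex vector $\zeta$ satisfies $|\operatorname{Im}(\sum_j\zeta_j^2)^{1/2}|\le|\operatorname{Im}\zeta|$. For real $z$, the function $v\mapsto\psi(\Lambda|z_I+Rv_I|)$ therefore extends to an entire function bounded by $Ce^{k|v_I|}$.

Apply Lemma 6 to each block, sum, and substitute $v=(x-z)/R$. We obtain functions $f_z(x)=\mathbb E[a_z(\omega)e^{i\langle\omega,x\rangle}]$, with a common invariant law of $\omega$ and with $a_z$ continuous in $z$, such that
$$|f_z(x)-D(\Lambda x)|\le C\beta e^{-k}\quad\text{for }|x-z|\le R,\qquad\mathbb E|a_z|^2\le A_0^2.\tag{A.7}$$
Here $A_0=C\beta e^{Ck\ell}$ by (A.5). This bound does not depend on $C_4$, which we now fix so large that $A_0e^{-d/8}\le C\beta e^{-k}$.

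*Step 3: a random seminorm.* Let $G$ be a $d\times n$ standard Gaussian matrix. Let $\mathbb B\subset\mathbb R^d$ be the centered ball of radius $\sqrt{\log n}$, and let $\vartheta$ be uniform on $\mathbb B$. Put
$$\mathcal K_G=GB_1+\mathbb B,\qquad w_G(x)=\mathbb P_\vartheta(Gx+\vartheta\in\mathcal K_G),\qquad w=\mathbb E_Gw_G.$$
The function $w_G$ is continuous, even and equal to $1$ on $B_1$. It is log-concave, since the convolution of the indicators of two convex sets is log-concave.

For an independent uniform $\upsilon\in(0,1)$, let $N$ be the gauge of the closed symmetric convex set $\{w_G\ge\upsilon\}$. Then $N$ is a seminorm satisfying
$$N(x)\le\|x\|_1,\qquad\mathbb P(N(x)\le\lambda)=w(x/\lambda)\quad(\lambda>0).$$
Define $h(x)=\mathbb E\,F(x,N(x)/\Lambda)$. This is a norm by Step 2, and (A.4) and (A.6) give
$$\|x\|_1/\sqrt b\le h(x)\le(1+\varepsilon/2)\|x\|_1.\tag{A.8}$$
Put $W(x)=w(x)D(\Lambda x)$. For $x\in\mathbb S$, integrating $\partial_\lambda F$ from $N(x)/\Lambda$ to $n^{10}$ and taking expectations yields
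$$h(x)=F(x,n^{10})-\int_0^{n^{10}}W\big(x/(\Lambda\lambda)\big)\,d\lambda.\tag{A.9}$$

*Step 4: joining the local approximations.* For $y\in\mathcal K_G$, let $z(G,y)$ be the point of least Euclidean norm in $\{z\in B_1:y-Gz\in\mathbb B\}$. With $y=Gx+\vartheta$, define
$$f(x)=\mathbb E_{G,\vartheta}\big[\mathbf 1_{\mathcal K_G}(y)\,f_{z(G,y)}(x)\big].$$
Whenever the indicator is nonzero, the point $z=z(G,y)$ satisfies $|G(x-z)|\le2\sqrt{\log n}$.

We use Gordon's inequality [12]. For $\mathcal T\subseteq\mathbb S$ and a standard Gaussian vector $g$, it states that
$$\inf_{v\in\mathcal T}|Gv|\ge\sqrt{d-1}-\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle-t$$
except with probability $e^{-t^2/2}$. Fix $x$ and take
$$\mathcal T=\{(x-z)/|x-z|:\ z\in B_1,\ |x-z|>R\}.$$
Let $z_0$ be the point of $B_1$ nearest to $x$. Writing $x-z=(x-z_0)+(z_0-z)$ bounds the expected supremum by $1+2\,\mathbb E\|g\|_\infty/R\le1+\sqrt d/5$.

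Choose $t=\sqrt d/2$. Except with probability $e^{-d/8}$, every $z\in B_1$ with $|x-z|>R$ then has $|G(x-z)|>R\sqrt d/10=2\sqrt{\log n}$. Outside the exceptional event, the selected point $z(G,y)$ is therefore within distance $R$ of $x$. By (A.7), for every $x\in\mathbb R^n$,
$$|f(x)-W(x)|\le C\beta e^{-k}+(A_0+C\beta)e^{-d/8}\le C\beta e^{-k}.\tag{A.10}$$

*Step 5: the weight of $f$.* Let $\kappa$ be the density of $\vartheta$. For fixed $G$ and $\omega$, put $\Psi(y)=\mathbf 1_{\mathcal K_G}(y)\,a_{z(G,y)}(\omega)$. Both functions are square integrable, so
$$\mathbb E_\vartheta\Psi(Gx+\vartheta)=(2\pi)^{-d}\int\widehat\Psi(\nu)\widehat\kappa(\nu)e^{i\langle G^\top\nu,x\rangle}\,d\nu.$$
Draw $\nu$, independently of $G$ and $\omega$, with density proportional to $|\widehat\kappa|^2$. The right side becomes $\mathbb E_\nu[a\,e^{i\langle G^\top\nu,x\rangle}]$ with $a=(2\pi)^{-d}\|\widehat\kappa\|_2^2\,\widehat\Psi(\nu)/\widehat\kappa(\nu)$. Plancherel's theorem gives $\mathbb E_\nu|a|^2=\|\Psi\|_2^2/\operatorname{vol}\mathbb B$.

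The total frequency $\omega+G^\top\nu$ has an invariant law. Hence the squared weight of $f$ is at most
$$A_0^2\ \mathbb E\,\frac{\operatorname{vol}\mathcal K_G}{\operatorname{vol}\mathbb B}.$$

By Urysohn's inequality [15], the radius of the ball with the same volume as $\mathcal K_G$ is at most the spherical mean of $h_{\mathcal K_G}$. For a uniform unit vector $u\in\mathbb R^d$, the variable $\langle Ge_j,u\rangle$ is sub-Gaussian with variance proxy $|Ge_j|^2/d$. The spherical mean is therefore at most $\sqrt{\log n}\,(1+2\max_j|Ge_j|/\sqrt d)$. It follows that
$$\mathbb E\,\frac{\operatorname{vol}\mathcal K_G}{\operatorname{vol}\mathbb B}\le n\,\mathbb E\big(1+2|Ge_1|/\sqrt d\big)^d\le nC^d,$$
and $f$ has weight $e^{O(d)}$.

*Step 6: conclusion.* In (A.9), replace $F(x,n^{10})$ by the constant $F(0,n^{10})$ and replace $W$ by $f$. The resulting function has weight $e^{O(d)}$, as one sees by drawing $\lambda$ uniformly and dilating the frequency. By (A.6) and (A.10), it differs from $h$ on $\mathbb S$ by at most $Cn^{-10}+Cn^{10}\beta e^{-k}$, which is $O(n^{-10})$ by (A.5).

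Lemma 5 therefore applies to the norm $\sqrt b\,h$. Together with (A.8), it gives a convex family with $e^{O(d)}$ parameters that contains, for each $U$, a set with
$$\|U^\top x\|_1\le h_{\mathcal X}(x)\le\big(\sqrt b\,(1+\varepsilon/2)+2/n\big)\|U^\top x\|_1\le\alpha\|U^\top x\|_1.$$
This is (2). ∎

**Proof of Proposition 3.** Given $U\in O(n)$, choose the signs so that $W$ is entrywise within $2^{-p}$ of $U$. Every entry of $U^\top W-I$ then has modulus at most $1/(2n)$. Hence $U^\top W$ and its transpose are within $1/2$ of the identity in the $\ell_\infty$ operator norm.

The centralized cost $\max_{\xi\in Q}\|W^\top W\xi\|_\infty$ is thus at most $9/4$. Moreover, $WQ\supseteq\frac12UQ$ and $\|U^\top\zeta\|_\infty\le2\|W^\top\zeta\|_\infty$. A feasible forecast $\mathcal X$ of cost at most $9r/4$ therefore satisfies $UQ\subseteq2\mathcal X\subseteq9rUQ$. By Proposition 1, the positive multiples of the members of the family belong to a convex family with at most $m+1$ parameters. That family is $9r$-accurate. ∎

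**Proof of Proposition 4.** At the vertices of $Q$, (3) forces $q_i=v_i\xi_i$. Hence $v_{i+1}\ge v_i$, and the centralized cost is at least $1$. The policies $v_i=1$, $q_i=\xi_i$ with forecasts $U_iQ$ attain this value. With balls of radius $\sqrt n\,v_i$, the choice $v_i=n^{(i-1)/2}$, $q_i=v_i\xi_i$ is feasible.

Now enlarge each assigned family to contain all positive multiples of its members, using Proposition 1. By Theorem 2 with exponent $\gamma+1$, there is $U_i$ for which no member of the $i$-th enlarged family satisfies (2) with $\alpha=c_\gamma\sqrt n$.

In any feasible design, let $\bar v_i$ be the supremum of the capacities chosen by agent $i$ over all received trajectories. Its forecast $\mathcal X_i$ is closed and convex, so (3) and the constraint of agent $i+1$ give
$$\bar v_i\,U_iQ\subseteq\mathcal X_i\subseteq\bar v_{i+1}\,U_iQ.$$
Hence $\bar v_{i+1}\ge c_\gamma\sqrt n\,\bar v_i$. Since $\bar v_1=1$ and the cost is $\bar v_M$, the claim follows. ∎
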